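# Recognition of Random Space-Time Constellations Beyond the Demodulation Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Grassmann constellation can be recognized blindly by clustering the received symbols, provided that the receiver is able to demodulate them. We ask how large a constellation can be recognized by any method, in particular by a receiver with fewer antennas than the transmitter. The setting is Rayleigh block fading with fixed block length $T$, $N_t<T$ transmit antennas and $N_r$ receive antennas. The codebook has $L=\lceil\rho^r\rceil$ independent uniform codewords, the signal-to-noise ratio (SNR) $\rho$ tends to infinity, and the receiver knows $L$ and $\rho$.

Put $a=\min(N_r,N_t)(T-N_t)$ and $b=m(T-m)$, where $m=\min(N_r,N_t,T-N_t)$. Locating all codewords to within a small fraction of their typical spacing takes $\Theta((L+L^2\rho^{-a})\log L)$ symbols if $0<r<b$, and $\exp(\rho^{(r/b-1)/2+o(1)})$ symbols if $r\ge b$. When $N_r<N_t$, the interval $a<r<b$ is nonempty. In it, the receiver learns the whole codebook from polynomially many symbols, although it can demodulate only a vanishing fraction of them.

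The polynomial upper bound also holds for order-optimal packings after a slight random dither. The dither cannot be dropped in general. If $N_r<N_t$ and $N_t$ divides $T$, then for every $r>a$ there are two different packings, with codeword probabilities within a factor of two of uniform, that polynomially many symbols cannot distinguish.

## I. Introduction

A non-coherent multi-antenna link carries information in the column space of a $T\times N_t$ matrix, so its codebook is a finite subset of a Grassmann manifold [2], [3]. Du, Zhu, Zhang and Huang [1] proposed learning an unknown codebook by mapping each received block to the manifold and clustering the resulting points. Their receiver has at least $N_t$ antennas.

A spectrum monitor or an eavesdropper may have fewer. It then sees only a random slice of each transmitted subspace, and if the codebook is large, every block is compatible with many codewords. Can such a receiver still learn the codebook, and how many symbols does it need?

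### A. Related Work and Motivation

*1) Subspace classification and clustering.* The analysis in [1], like that of noisy subspace clustering [5], gives conditions under which samples can be grouped by source. Nokleby, Rodrigues and Calderbank [4] bound the number of *known* subspaces that can be told apart from one noisy vector. These results do not say whether the subspaces can be learned once classification has become impossible.

*2) Mixtures with many components.* The closest result is that of Romanov, Bendory and Ordentlich [6]. For high-dimensional spherical Gaussian mixtures with random centres, they show that the sample complexity is linear in the number of components below channel capacity and superlinear above it. Superpolynomial lower bounds for spherical mixtures appear in [7]–[9], and [10] nearly determines the separation needed in low dimension.

Our components have a common mean and nearly singular covariances, and they overlap along their intersections even when they are far apart. To our knowledge, the number of such components that polynomially many samples can resolve has not been determined.

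*3) Borrowed ideas.* Our detector is a filtered Hough transform [11]. Testing candidate parameters one at a time is also used in [6], [10], and moment matching is the standard route to lower bounds [9]. Analytic continuation has been used to bound sample complexity, for example in [12]. Hiding a lattice coset by means of the minimum determinant of the dual lattice comes from wiretap coding [13].

### B. Contributions

First, we determine the sample complexity of recognizing a random codebook for all fixed $T>N_t$ and $N_r$ (Theorem 2). The answer is exact up to constants for $r<b$, and exact in the stretched exponent for $r\ge b$ and at fixed SNR $\rho\ge1$. The recognition threshold $b$ exceeds the demodulation limit $a$ precisely when $N_r<N_t$.

Second, we treat packings, the codebooks favoured in [1]. Every packing of order-optimal minimum distance and nearly uniform probabilities obeys the same polynomial upper bound once it is slightly dithered (Theorem 1). When $N_r<N_t$ and $N_t$ divides $T$, some undithered packings are already unrecognizable with polynomially many symbols for $r>a$ (Theorem 3).

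## II. Mathematical Preliminaries

### A. Grassmann Manifold

Write $M=N_t$, $S=T-M\ge1$, $D=2MS$, and
$$n=\min(N_r,M),\qquad m=\min(n,S),\qquad a=nS,\qquad b=m(T-m).$$
Then $a\le b\le D/2$, and $a<b$ if and only if $N_r<M$.

A point of the Grassmannian $\mathcal G$ is a rank-$M$ orthogonal projector $P$ on $\mathbb C^T$, and $P^\perp=I-P$. We write $\|\cdot\|$ for the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The Procrustes distance of [1] is $d_p(P,Q)=\|Q^\perp P\|$. Under the uniform probability measure $dP$, a ball of radius $x\le1$ has measure $\asymp x^D$.

Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $\rho$ or $L$.

### B. Random Projections

**Lemma 1.** Let $R$ be a uniform projector of rank $\nu$ on $\mathbb C^T$, and let $A$ be a fixed $T\times j$ matrix. For $q>2\nu j$,
$$\mathbb E(1+\|RA\|)^{-q}\le C\det(I+A^HA)^{-\nu}.$$

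### C. Polynomials Visible to an Array

Let $\mathcal V_t$ be the real span of the functions $P\mapsto\|PY\|^{2j}$ on $\mathcal G$, where $0\le j\le t$ and $Y\in\mathbb C^{T\times N_r}$.

**Lemma 2.** For $t\ge1$, $\dim\mathcal V_t\le Ct^{2b}$.

These lemmas are proved in Appendices A and B.

## III. System Model

We use the channel of [1]. In each of $N$ independent blocks, the transmitter picks $P_\ell$ from $\mathcal F=\{P_1,\dots,P_L\}$ with probability $\pi_\ell$ and sends an orthonormal basis $X$ of its range. The receiver observes $XH+\sqrt{M/(\rho T)}\,W$, where $H$ and $W$ are unknown and have i.i.d. $\mathcal{CN}(0,1)$ entries.

Assume $\rho\ge1$ and put
$$\epsilon=\frac{M}{M+\rho T},\qquad\text{so that}\quad\epsilon\asymp\rho^{-1},\quad\epsilon<\tfrac12 .$$
After a fixed rescaling, the block $Y$ produced by $P$ has independent $\mathcal{CN}(0,P+\epsilon P^\perp)$ columns. Its density is
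$$p_P(Y)=p^*(Y)\,e^{-(\epsilon^{-1}-1)\|P^\perp Y\|^2},\qquad p^*(Y)=\pi^{-TN_r}\epsilon^{-SN_r}e^{-\|Y\|^2}.\tag{1}$$
The output density is $p_{\mathcal F}=\sum_\ell\pi_\ell p_{P_\ell}$.

**Assumption 1 (Receiver Knowledge).** The receiver knows $T$, $M$, $\rho$ and $L$, but not $\mathcal F$.

**Definition 1 (Codebooks).**

- A *random codebook* has independent uniform codewords and $\pi_\ell=1/L$.
- A *packing* has pairwise distances at least $c_0L^{-1/D}$ for a fixed $c_0>0$, and $1/(2L)\le\pi_\ell\le2/L$. This order of distance is the best possible.
- A *dithered packing* replaces each codeword $P$ of a packing by $e^{hZ}Pe^{-hZ}$, independently. Here $h=\kappa L^{-1/D}$ for a fixed, arbitrarily small $\kappa>0$, and $Z$ is skew-Hermitian with a fixed smooth density supported in $\|Z\|\le1$.

## IV. Problem Formulation

### A. Symbol Detection

Let $N_r\le M$. Even a receiver that knows $\mathcal F$ identifies the transmitted codeword with probability at most
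$$\int\max_\ell\pi_\ell p_{P_\ell}\le\frac2L\int p^*=\frac{2}{L\epsilon^a}.\tag{2}$$
For $L\asymp\rho^r$ with $r>a$, this tends to zero. We therefore call $a$ the *demodulation limit*.

### B. Constellation Detection

Set $\delta=\xi L^{-1/D}$. Here $\xi>0$ is any constant small enough that a ball of radius $2\delta$ has measure at most $1/(8L)$.

**Definition 2 (Recognition).** A finite set $\hat{\mathcal F}\subset\mathcal G$ *recognizes* $\mathcal F$ if every point of either set is within $\delta$ of the other set. The *sample complexity* $N^*$ is the least $N$ for which some receiver recognizes a random codebook with probability at least $1/2$.

## V. Grassmann Constellation Detection by Voting

In this section the receiver uses only $n$ of its antennas.

### A. The Voting Algorithm

Each block casts a signed vote for every candidate codeword. Fix a random $S\times n$ matrix $\Xi$ whose density is smooth and invariant under left multiplication by unitary matrices. Choose its support to be a compact set on which $\|\Xi\|\le1$ and the first $m$ columns are linearly independent. Then
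$$\psi(V)=\mathbb E\exp(2i\operatorname{Re}\operatorname{tr}\Xi^HV)$$
is a real Schwartz function with $|\psi|\le1$.

To discard deep fades, take a smooth function $\chi(Y)\in[0,1]$ that depends only on $Y^HY$ and has compact support among the full-rank matrices. Since $n\le M$, for any $\gamma>0$ we can arrange that $\mathbb E[1-\chi(Y)]\le\gamma$ for all $\epsilon\le1/2$.

Let $B_Q$ be an orthonormal basis of $\ker Q$. Define the vote and its averages under $Y\sim p_P$ by
$$g_Q(Y)=\chi(Y)\,\psi\!\left(B_Q^HY/\sqrt\epsilon\right),\qquad k(P,Q)=\mathbb E g_Q(Y),\qquad\bar k(P,Q)=\mathbb E|g_Q(Y)|.$$
Put $\alpha=e^{-2}$.

**Lemma 3.** For all $P,Q\in\mathcal G$:

1. $k(P,Q)\ge-\gamma$, and $k(P,Q)\ge\alpha-\gamma$ if $d_p(P,Q)\le\sqrt\epsilon$.
2. $\bar k(P,Q)\le C\epsilon/d_p(P,Q)^2$.
3. $\int\bar k(P,Q)\,dP\le C\epsilon^a$.
4. $\int k(P,Q)^2\,dP\le C\epsilon^b$.
5. For small $h$ and every $q$, $|\mathbb E\,k(e^{hZ}Pe^{-hZ},Q)|\le C_q(\sqrt\epsilon/h)^q$.

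See Appendix C for the proof. Part 3 controls the sampling noise, and part 4 controls the interference between codewords.

> **Algorithm 1: Constellation Detection by Voting**
>
> **Input:** Blocks $Y^{(1)},\dots,Y^{(N)}$, and a $\sqrt\epsilon$-net $\mathcal N\subset\mathcal G$ of size $O(\epsilon^{-D/2})$.
>
> **Score:** For each $Q\in\mathcal N$, compute $\hat s(Q)=\frac LN\sum_i g_Q(Y^{(i)})$.
>
> **Output:** $\hat{\mathcal F}=\{Q\in\mathcal N:\hat s(Q)\ge\alpha/4\}$.

### B. Detection Below the Threshold

Given the codebook, the expected score is $s(Q)=L\sum_\ell\pi_\ell k(P_\ell,Q)$. Put $u=\sqrt\epsilon\log L$.

**Lemma 4.** Let $L\asymp\epsilon^{-r}$ with $0<r<b$, and let $\gamma$ be small enough in terms of $r$. For a random codebook or a dithered packing, with probability tending to one as $\epsilon\to0$, every $Q\in\mathcal N$ satisfies:

1. $s(Q)\ge3\alpha/8$ if some codeword is within $\sqrt\epsilon$ of $Q$.
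2. $|s(Q)|\le\alpha/8$ if no codeword is within $u$ of $Q$.
3. $L\sum_\ell\pi_\ell\bar k(P_\ell,Q)\le C(1+L\epsilon^a)$.

See Appendix D for the proof. Condition on a codebook with these properties. The variables $Lg_Q(Y^{(i)})$ are independent, are bounded by $L$, and have second moment at most $C(L+L^2\epsilon^a)$.

By Bernstein's inequality and a union bound, $|\hat s-s|<\alpha/8$ throughout $\mathcal N$ with probability tending to one, provided that $N\ge C(L+L^2\epsilon^a)\log L$. Each codeword then has an output point within $\sqrt\epsilon$, and each output point has a codeword within $u$. Since $r<D/2$, we have $u=o(\delta)$. This proves the following.

**Theorem 1 (Voting Detector).** Let $L\asymp\rho^r$ with $0<r<b$. As $\rho\to\infty$, Algorithm 1 recognizes a random codebook, or any dithered packing, from $O((L+L^2\rho^{-a})\log L)$ symbols with probability tending to one.

### C. Detection Above the Threshold

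A larger codebook would be recognizable at a lower noise level $\eta$. The receiver can infer the output law at that level from a very accurate estimate at level $\epsilon$. For two codebooks, let $\Delta(\epsilon)$ be the total variation distance between their output laws at level $\epsilon$.

**Lemma 5 (SNR Extrapolation).** For any two codebooks and $0<\eta\le\epsilon\le1/2$,
$$\Delta(\eta)\le C\eta^{-nT/2}\,\Delta(\epsilon)^{c\sqrt{\eta/\epsilon}}.$$

See Appendix E for the proof. Consider a random codebook with $L\ge\rho^b$ and $L$ large. Fix $0<r'<b$ and set $\eta=L^{-1/r'}\le\epsilon$. Define $\tau$ by $\log(1/\tau)=C_1\sqrt{\epsilon/\eta}\,\log L$, where $C_1$ is large.

By (1), $P\mapsto p_P$ is $(C/\epsilon)$-Lipschitz into $L^1$. The output laws of equiprobable $L$-point codebooks therefore have a $\tau$-net of log-cardinality at most $J_0=CL\log(1/(\epsilon\tau))$. From $CJ_0/\tau^2$ samples, the minimum-distance estimate [14, Ch. 6–7] finds, with probability at least $0.9$, a codebook $\mathcal F'$ with $\Delta(\epsilon)\le C\tau$.

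Lemma 5 then gives $\Delta(\eta)\le L^{-2}$. Hence the expected scores of $\mathcal F$ and $\mathcal F'$, defined at level $\eta$, differ by at most $2/L$. The receiver computes those of $\mathcal F'$ and thresholds them at $\alpha/4$. By Lemma 4 at level $\eta$, this recognizes $\mathcal F$. Thus
$$\log N^*\le C\sqrt\epsilon\,L^{1/(2r')}\log L\qquad\text{for every fixed }0<r'<b.\tag{3}$$

## VI. Limits of Grassmann Constellation Detection

We now prove matching lower bounds for a random codebook. The receiver is arbitrary and uses all $N_r$ antennas.

### A. Locating One Codeword

Reveal all codewords except one, say $P$. With probability at least $7/8$, $P$ is farther than $2\delta$ from all the others. Suppose this holds and recognition succeeds. Then $\hat{\mathcal F}$ contains a point farther than $\delta$ from all revealed codewords, and every such point is within $\delta$ of $P$. A recognizer therefore locates $P$ to within $\delta$, losing at most $1/8$ in probability.

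If $N\le\frac12L\log L$, some codeword is never sent, with probability tending to one. Condition on the transmitted indices and take that codeword as $P$. It is independent of the data and of the other codewords, so it is located with probability at most $1/(8L)$. Hence, for large $L$,
$$N^*\ge\tfrac12L\log L.\tag{4}$$

Now take $P=P_1$, and let $I_1=I(P_1;Y^{(1)}\mid P_2,\dots,P_L)$. The blocks are independent given the codebook, so Fano's inequality gives
$$\frac38\le\frac{N^*I_1+\log2}{\log(8L)}.$$

**Lemma 6.** If $N_r<M$ and $L\asymp\rho^r$ with $r>a$, then $I_1\le CL^{-2}\epsilon^{-a}$.

See Appendix F for the proof. Under these hypotheses we obtain
$$N^*\ge cL^2\rho^{-a}\log L.\tag{5}$$

### B. Locating All Codewords

The second obstruction is that the receiver effectively measures fewer numbers than there are codewords. Let $t=\lfloor(L/\log^2L)^{1/(2b)}\rfloor$. Let $\phi=(\phi_1,\dots,\phi_K)$ be an orthonormal basis of the mean-zero functions in $\mathcal V_t$, and set
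$$\Phi=\sum_{\ell=1}^L\phi(P_\ell)\in\mathbb R^K.$$
By Lemma 2, $K\le CL/\log^2L$.

**Lemma 7.** Two equiprobable $L$-point codebooks with the same $\Phi$ have output laws within $C\epsilon^{-C}e^{-t\sqrt\epsilon}$ in total variation.

**Lemma 8.** As $L\to\infty$, a receiver that is given only the exact value of $\Phi$ recognizes a random codebook with probability at most $1/8+o(1)$.

See Appendices G and H for the proofs. Given $\Phi$, draw a second codebook from the conditional law and generate $N$ blocks from it. By Lemma 7, this simulates the true data to within $CN\epsilon^{-C}e^{-t\sqrt\epsilon}$ in total variation. By Lemma 8, this error is at least $3/8-o(1)$ when $N=N^*$. Hence
$$\log N^*\ge t\sqrt\epsilon-C\log(1/\epsilon).\tag{6}$$

### C. Sample Complexity

For $r<b$, combine Theorem 1 with (4) and (5). In the remaining cases, let $r'\uparrow b$ in (3) and use (6), or (4) when $r=b$. This gives the main result.

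**Theorem 2 (Sample Complexity).** Fix $T>N_t$ and $N_r$, and consider a random codebook under Assumption 1. If $L=\lceil\rho^r\rceil$ and $\rho\to\infty$, then
$$\begin{aligned}N^*&\asymp\left(L+L^2\rho^{-a}\right)\log L&&\text{for }0<r<b,\\ \log N^*&=\rho^{(r/b-1)/2+o(1)}&&\text{for }r\ge b.\end{aligned}$$
If instead $\rho\ge1$ is fixed and $L\to\infty$, then $\log N^*=L^{1/(2b)+o(1)}$.

- **Effect of constellation size.** Passing the demodulation limit costs only a factor $L\rho^{-a}$. Passing $b$ makes the cost superpolynomial. If $b<D/2$, this happens while the typical codeword spacing $\rho^{-r/D}$ is still far above the noise amplitude $\rho^{-1/2}$.

- **Effect of transmit antennas.** If $N_r\le N_t\le T/2$, then $b=N_r(T-N_r)$, the number of degrees of freedom per block found in [3]. Within this range, extra transmit antennas lower the demodulation limit and leave the recognition threshold unchanged.

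- **Effect of receive antennas.** Take $T=4$ and $N_t=2$, as in the simulations of [1]. One antenna has $(a,b)=(2,3)$, and two have $(a,b)=(4,4)$. At $r=2.5$, one antenna demodulates correctly with probability $O(\rho^{-1/2})$, yet learns the codebook from $\Theta(\rho^3\log\rho)$ symbols. At $r=3.5$ it needs $\exp(\rho^{1/12+o(1)})$ symbols, whereas two antennas need $\Theta(\rho^{3.5}\log\rho)$.

## VII. Packings Hidden from a Small Array

We next show that Theorem 1 fails without the dither. Suppose that $N_r=n<M$ and that $M$ divides $T$.

Orders in cyclic division algebras over $\mathbb Q(i)$ give, for every $M$, a full-rank lattice in $\mathbb C^{M\times M}$ whose nonzero elements have $|\det|\ge1$ [15]. Stacking $S/M$ copies gives a full-rank lattice $\Gamma\subset\mathbb C^{S\times M}$ with
$$\sigma_1(\Xi)\cdots\sigma_M(\Xi)\ge1\qquad(\Xi\in\Gamma\setminus\{0\}).\tag{7}$$
Let $\Gamma^*$ be its dual, and fix $v$ with $2v\notin\Gamma^*$. Put $h=\rho^{-r/D}$ and $\Lambda_\pm=h(\Gamma^*\pm v)$. Take a smooth, even, compactly supported $\omega:\mathbb C^{S\times M}\to[0,1]$ that equals one on the unit ball.

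Let $P_A$ project onto the column space of $\left[\begin{smallmatrix}I\\A\end{smallmatrix}\right]$. Define $\mathcal F_\pm$ by giving $P_A$, for $A\in\Lambda_+\cup\Lambda_-$, a probability proportional to
$$\omega(A)\,\mathbf 1\{A\in\Lambda_\pm\}+\mathbf 1\{0<\omega(A)<1\}.\tag{8}$$

Every nonzero weight in (8) lies in $[1,2]$. The map $A\mapsto-A$ exchanges the two codebooks, so they have the same total weight and the same size $L\asymp h^{-D}$. The chart $A\mapsto P_A$ is bi-Lipschitz on bounded sets, so the union of the codebooks is $ch$-separated. For small $h$, the codeword $P_{hv}$ belongs only to $\mathcal F_+$. Appendix I compares the output laws and completes the proof of the following.

**Theorem 3 (Hidden Packings).** Let $N_r<N_t$, let $N_t$ divide $T$, and let $r>a$. For large $\rho$, $\mathcal F_+$ and $\mathcal F_-$ are packings of the same size $L\asymp\rho^r$, at Hausdorff distance at least $cL^{-1/D}$, and
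$$\|p_{\mathcal F_+}-p_{\mathcal F_-}\|_1=O(\rho^{-j})\qquad\text{for every }j.$$
Thus, if the two are equally likely, no test using polynomially many symbols identifies the one in use with probability above $1/2+o(1)$.

## VIII. Concluding Remarks

For random codebooks, recognition and demodulation have different thresholds whenever the receive array is smaller than the transmit array. Algebraic structure can remove this gap. We have not determined the leading constants in Theorem 2, or whether every packing with $r<a$ is recognizable from polynomially many symbols. It also remains open whether Theorem 3 holds with exactly equal probabilities, or when $N_t$ does not divide $T$.

## Appendix

### A. Proof of Lemma 1

Realize $R$ as the projector onto the range of $G^H$, where $G$ is a standard complex Gaussian $\nu\times T$ matrix. Then $R$ is independent of $\sigma_1(G)$, and $\|GA\|\le\sigma_1(G)\|RA\|$. For $x\ge1$,
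$$\Pr(\sigma_1(G)\le1)\Pr(\|RA\|\le x)\le e\,\mathbb Ee^{-\|GA\|^2/x^2}=e\det(I+A^HA/x^2)^{-\nu}.$$
The right side is at most $e\,x^{2\nu j}\det(I+A^HA)^{-\nu}$. Summing over dyadic $x$ with weights $x^{-q}$ gives the claim. ∎

### B. Proof of Lemma 2

Under $U(T)$, the space $L^2(\mathcal G)$ is the multiplicity-free sum of the irreducible representations with highest weights
$$(\lambda_1,\dots,\lambda_p,0,\dots,0,-\lambda_p,\dots,-\lambda_1),$$
where $\lambda$ is a partition with $p\le\min(M,S)$ parts [16]. Polynomials of degree at most $t$ in $P$ involve only $\lambda_1\le t$.

Suppose $N_r<\min(M,S)$. The function $\|PY\|^{2j}$ is fixed by a conjugate of $U(T-N_r)$, and so is each of its irreducible components. By the interlacing branching rule, restriction from $U(i)$ to $U(i-1)$ removes at most one positive entry from a highest weight. Every nonzero component therefore has $p\le N_r$. So $p\le m$ in all cases.

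There are at most $(t+1)^m$ such weights. In Weyl's dimension formula, a pair of indices in the middle block of $T-2m$ zeros contributes the factor one. Each of the other $\binom T2-\binom{T-2m}2=2b-m$ pairs contributes at most $2t+1$. The total dimension is $O(t^{2b})$. ∎

### C. Proof of Lemma 3

Put $\Theta=B_Q\Xi$. By unitary invariance, the integrals in parts 3 and 4 may be taken over either $P$ or $Q$.

*Part 1.* Replacing $\chi$ by one changes $k$ by at most $\gamma$. The Gaussian characteristic function gives the resulting value as
$$\mathbb E\exp\left(-\|P\Theta\|^2/\epsilon-\|P^\perp\Theta\|^2\right).$$
This is nonnegative. It is at least $e^{-2}$ when $d_p(P,Q)\le\sqrt\epsilon$, because $\|P\Theta\|\le d_p(P,Q)$.

*Part 2.* Some unit vector $v\in\ker Q$ has $\|Pv\|^2\ge d_p(P,Q)^2/S$. The first entry $z$ of $v^HY$ then has density at most $C/d_p(P,Q)^2$ on $\mathbb C$. Integrate the bound $|g_Q|\le C(1+|z|/\sqrt\epsilon)^{-3}$.

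*Part 3.* For every $q$,
$$|g_Q(Y)|\le C_q\,\chi(Y)\left(1+\|Q^\perp Y\|/\sqrt\epsilon\right)^{-q}.\tag{9}$$
By Lemma 1, the average over $Q$ is at most $C\chi(Y)\det(I+Y^HY/\epsilon)^{-S}\le C\epsilon^{nS}$.

*Part 4.* We first derive a bound dual to (9). Write $Y=XG_1+\sqrt\epsilon\,B_PG_2$ with $G_1,G_2$ standard Gaussian, and condition on $G_2$ and $\Theta$. The integral over $G_1$ in the definition of $k$ is a Fourier transform of $\chi(Y)e^{-\|G_1\|^2}$ at frequency $2X^H\Theta/\sqrt\epsilon$. All derivatives of this function are uniformly bounded in $L^1$. Hence
$$|k(P,Q)|\le C_q\,\mathbb E\left(1+\|P\Theta\|/\sqrt\epsilon\right)^{-q}.\tag{10}$$

Let $\nu=\max(M,S)$. We claim that
$$|k|\le C_q\,\mathbb E\left[\mathbf 1\{\sigma_m(A)\ge c\}\left(1+\|RA\|/\sqrt\epsilon\right)^{-q}\right],\tag{11}$$
where $R$ is a projector of rank $\nu$. The matrix $A$ has $m$ i.i.d. Gaussian columns, whose covariance acts as the identity on a subspace $\mathcal U$ of dimension $T-\nu$.

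- If $M\le S$, then $m=n$. Use (9) with $R=Q^\perp$, $A=Y$ and $\mathcal U=\operatorname{range}P$.
- If $M>S$, use (10) with $R=P$ and $\mathcal U=\ker Q$. Keep the first $m$ columns of $\Theta$, and bound the density of $\Xi$ on its support by a multiple of the Gaussian density.

In both cases we may average over $R$ while keeping the law of $A$ fixed. Square (11) using independent copies $A_1,A_2$, and apply Lemma 1 to $[A_1\ A_2]/\sqrt\epsilon$. The determinant that appears factors as
$$\det(I+A_1^HA_1/\epsilon)\,\det\left(I+A_2^H(\epsilon I+A_1A_1^H)^{-1}A_2\right).$$
The first factor is at least $c\epsilon^{-m}$ when $\sigma_m(A_1)\ge c$.

For the second, let $V$ have $j=T-\nu-m\ge0$ orthonormal columns in $\mathcal U$, all orthogonal to the columns of $A_1$. Then $(\epsilon I+A_1A_1^H)^{-1}\succeq VV^H/\epsilon$. Given $A_1$, the matrix $V^HA_2$ is standard Gaussian, with density at most one. Rescaling it by $\sqrt\epsilon$ gives
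$$\int k^2\le C\epsilon^{m\nu+mj}\int_{\mathbb C^{j\times m}}\det(I+G^HG)^{-\nu}\,dG,$$
where the last integral is one if $j=0$. It is finite because $\nu\ge j+m$, and the exponent $j+m$ gives the invariant volume of a Grassmannian in an affine chart. Finally, $m(\nu+j)=b$.

*Part 5.* Since $\chi$ is unitarily invariant, it suffices to bound $\mathbb E_Z\psi(B_Q^He^{hZ}Y/\sqrt\epsilon)$ uniformly over $Y\in\operatorname{supp}\chi$. Let $2c_1$ be the minimum of $\sigma_n$ on this support. If $\|Q^\perp Y\|\ge c_1$, the decay of $\psi$ gives $O(\epsilon^{q/2})$ for small $h$.

Otherwise $\sigma_n(QY)\ge c_1$. Condition on $\Theta$. Up to an additive constant, the phase of the integral over $Z$ is $(h/\sqrt\epsilon)\varphi(Z)$, where
$$\varphi(Z)=2h^{-1}\operatorname{Re}\operatorname{tr}\Theta^H(e^{hZ}-I)Y.$$
The derivatives of $\varphi$ are uniformly bounded, and $\nabla\varphi=\Theta Y^H-Y\Theta^H+O(h)$. Multiplying the leading term by $Q$ on the right gives $\Theta(QY)^H$, whose norm is at least $c_1\|\Theta\|\ge c$. So the gradient is bounded away from zero, and $q$ integrations by parts prove the claim. ∎

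### D. Proof of Lemma 4

In both models the codewords are independent, and their densities sum to at most $CL$. For a dithered packing, this holds because $Z\mapsto e^ZPe^{-Z}$ is a submersion at zero. Each density is therefore $O(h^{-D})$ and is supported in a ball of radius $O(h)$, and these balls have bounded overlap.

The uniform law is unchanged by dithering, so Lemma 3(5) applies to both models. Since $r<D/2$, we have $\sqrt\epsilon/h\le\epsilon^c$. Thus $\mathbb Es(Q)=o(1)$ uniformly in $Q$.

Call a codeword *near* if it is within $u$ of $Q$, and *far* otherwise. The expected number of near codewords is at most $CLu^D\le\epsilon^c$, so there are $J$ or more with probability at most $\epsilon^{cJ}$. Fix $J$ large enough for a union bound over $\mathcal N$, and take $\gamma\le\alpha/(32J)$. If some codeword is within $\sqrt\epsilon$ of $Q$, Lemma 3(1) shows that the near codewords contribute at least $\alpha/2-2J\gamma\ge7\alpha/16$ to $s(Q)$.

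The far terms $L\pi_\ell k(P_\ell,Q)\mathbf 1\{P_\ell\text{ far}\}$ are independent, and each is at most $C/\log^2L$ in absolute value by Lemma 3(2). Their sum has mean $o(1)$, since both $s(Q)$ and the near sum do. Its variance is at most $CL\epsilon^b\le\epsilon^c$ by Lemma 3(4). By Bernstein's inequality, the sum exceeds $\alpha/16$ in absolute value with probability at most $2e^{-c\log^2L}$. A union bound proves parts 1 and 2.

With $\bar k$ in place of $k$, the far terms are nonnegative and obey the same uniform bound. Their total mean is at most $CL\epsilon^a$ by Lemma 3(3). They exceed twice this amount plus one with probability at most $e^{-c\log^2L}$. The near terms add at most $2J$, which proves part 3. ∎

### E. Proof of Lemma 5

For $\operatorname{Re}z>0$, define
$$f_P^z(Y)=\pi^{-nT}z^{n(M-S)}\exp\left(-z\|PY\|^2-z^{-1}\|P^\perp Y\|^2\right).$$
For real $z$, this is the density of $z^{-1/2}$ times the output at level $z^2$. In general, Gaussian integration gives $\|f_P^z\|_1=(|z|/\operatorname{Re}z)^{nT}$.

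Let $f^z$ be the difference of the two codebook mixtures of these functions. Put $z_0=\sqrt\eta$ and
$$F(z)=\tfrac12(1+z)^{-nT}\int f^z\operatorname{sign}(f^{z_0})\,dY.$$
Then $F$ is analytic, and $|F|\le\beta:=(2/z_0)^{nT}$ on $\operatorname{Re}z\ge z_0/2$. The output at any level in $[\epsilon,1]$ can be produced from the output at level $\epsilon$ by scaling and adding noise. Hence $|F|\le\Delta(\epsilon)$ on $[\sqrt\epsilon,\sqrt{2\epsilon}]$.

Use the coordinate $\zeta=(z-z_0/2)/(\sqrt\epsilon-z_0/2)$. The interval then contains $[1,\sqrt2]$, and $z_0$ becomes $\zeta_0\in[\frac12\sqrt{\eta/\epsilon},1]$. The function
$$v(\zeta)=\int_1^{\sqrt2}\log\left|\frac{\zeta+x}{\zeta-x}\right|dx$$
is bounded, continuous and nonnegative on $\operatorname{Re}\zeta\ge0$. It is harmonic off $[1,\sqrt2]$, vanishes on the imaginary axis, and satisfies $v(\zeta_0)\ge c\zeta_0$.

We may assume $\Delta(\epsilon)>0$, since otherwise $F\equiv0$. The function
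$$\log|F/\beta|-\frac{v}{\sup v}\log\Delta(\epsilon)$$
is subharmonic and bounded above on the slit half-plane, and is nonpositive on its boundary. By the extended maximum principle it is nonpositive at $\zeta_0$. Since $\Delta(\eta)=(1+z_0)^{nT}F(z_0)$, the lemma follows. ∎

### F. Proof of Lemma 6

Let $\bar p=\int p_P\,dP$. Bounding relative entropy by $\chi^2$ divergence gives
$$I_1\le\frac1L\int\mathbb E\frac{(p_{P_1}-\bar p)^2}{\bar p+\sum_{\ell\ge2}p_{P_\ell}}\,dY.$$
The numerator is independent of the denominator and has mean at most $p^*\bar p$. Chernoff's bound for the event $\sum_{\ell\ge2}p_{P_\ell}<(L-1)\bar p/2$ therefore yields
$$I_1\le\frac1L\int p^*\left[\frac2{L-1}+\exp\left(-\frac{(L-1)\bar p}{8p^*}\right)\right]dY.\tag{12}$$

For full-rank $Y$, the subspaces containing its columns form a submanifold of $\mathcal G$ of real codimension $2a$. For $x\le1$, its $x$-neighbourhood has measure at least $cx^{2a}$, and $\|P^\perp Y\|\le x\|Y\|$ there. Taking $x^2=\epsilon/(1+\|Y\|^2)$ in (1) gives
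$$\bar p/p^*\ge c\,\epsilon^a(1+\|Y\|^2)^{-a}.$$
Now $\epsilon^ap^*$ is the standard Gaussian density, and $L\epsilon^a\ge L^c$. Splitting the integral at $\|Y\|=\log L$ shows that the exponential in (12) has Gaussian mean $O(1/L)$. Hence $I_1\le CL^{-2}\epsilon^{-a}$. ∎

### G. Proof of Lemma 7

Write (1) as $p^*(Y)e^{-\beta(1-x)}$, where
$$x=2\|PY\|^2/\|Y\|^2-1\in[-1,1],\qquad\beta=(\epsilon^{-1}-1)\|Y\|^2/2.$$
On the Bernstein ellipse of parameter $e^{\sqrt\epsilon}$ we have $\operatorname{Re}x\le\cosh\sqrt\epsilon\le1+\epsilon$. Hence $|e^{-\beta(1-x)}|\le e^{\|Y\|^2/2}$ there.

By [17, Thm. 8.2], the Chebyshev truncation of degree $t$ has error at most $2e^{\|Y\|^2/2}e^{-t\sqrt\epsilon}/\sqrt\epsilon$ on $[-1,1]$. As a function of $P$, the truncation lies in $\mathcal V_t$, so its averages over the two codebooks agree. Multiplying the error by $p^*$ and integrating over $Y$ gives the result. ∎

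### H. Proof of Lemma 8

Because $\Phi$ is known exactly, counting its coordinates is not enough. We show that half of the codebook acts as noise that masks the other half.

Let $P(\theta)$ project onto the span of $\cos(\theta/2)e_1+\sin(\theta/2)e_T$ and $e_2,\dots,e_M$. Generate $P_\ell=U_\ell P(\theta_\ell)U_\ell^H$, with $U_\ell$ Haar distributed and $\theta_\ell$ uniform on $[0,2\pi)$. Put $v_\ell=\partial\phi(P_\ell)/\partial\theta_\ell$ and $\Sigma=\mathbb Ev_\ell v_\ell^{\mathsf T}$.

The stabilizer of a point acts irreducibly on its tangent space. For $f=x\cdot\phi$, this fact and the Poincaré inequality give
$$x^{\mathsf T}\Sigma x=c\int|\nabla f|^2\ge c'|x|^2.$$
The group $U(T)$ acts orthogonally on $\mathbb R^K$, its action commutes with $\Sigma$, and the possible values of $v_\ell$ form one orbit. So the isotropic vector $\Sigma^{-1/2}v_\ell$ has constant squared norm $K$. Likewise $|\phi|^2=K$.

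Let $\Phi'=\sum_{\ell>L/2}\phi(P_\ell)$, and let $E$ be the event $\sum_{\ell>L/2}v_\ell v_\ell^{\mathsf T}\succeq I$. The matrix Chernoff bound [18] gives $\Pr(E^c)\le Ke^{-cL/K}=o(1)$. On $E$, the Cauchy–Binet formula gives a set $\mathcal J$ of $K$ indices above $L/2$ with
$$|\det(v_\ell)_{\ell\in\mathcal J}|\ge L^{-K/2}.\tag{13}$$

Fix $\mathcal J$, and condition on everything except $(\theta_\ell)_{\ell\in\mathcal J}$. In the variables $\cos\theta_\ell$ and $\sin\theta_\ell$, prescribing $\Phi'$ imposes $K$ equations of degree at most $t$, along with $K$ circle equations. By Bézout's theorem there are at most $(2t)^K$ nondegenerate solutions. By the change-of-variables formula, the law of $\Phi'$ restricted to (13) has density at most $(t/\pi)^KL^{K/2}$.

Summing over $\mathcal J$ shows that, given $E$, the density of $\Phi'$ is at most $L^{3K}$. Its differential entropy thus satisfies $\mathrm h(\Phi'\mid E)\ge-3K\log L$. Also $|\Phi|\le L\sqrt K$, so $\mathrm h(\Phi\mid E)\le2K\log L$.

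The first $\lfloor L/2\rfloor$ codewords are independent of each other and of $(E,\Phi')$. Therefore
$$\lfloor L/2\rfloor\,I(P_1;\Phi\mid E)\le\mathrm h(\Phi\mid E)-\mathrm h(\Phi'\mid E)\le5K\log L=o(L).$$
By Pinsker's inequality, given $E$, the pair $(P_1,\hat{\mathcal F})$ is within $o(1)$ of an independent pair in total variation. Recognition requires the $\delta$-neighbourhood of $\hat{\mathcal F}$ to contain $P_1$ and to have measure at most $1/8$. This has probability at most $1/8+o(1)$. ∎

### I. Output Laws in Theorem 3

Split $Y$ into its first $M$ rows $Y_1$ and the remaining rows $Y_2$. Then
$$\|P_A^\perp Y\|=\|(I+AA^H)^{-1/2}(Y_2-AY_1)\|.$$
For fixed $Y$, the function $f(A)=\omega(A)p_{P_A}(Y)$ therefore equals
$$p^*(Y)\,F\!\left(A,\sqrt{\epsilon^{-1}-1}\,(Y_2-AY_1)\right),\qquad F(A,V)=\omega(A)e^{-\operatorname{tr}V^H(I+AA^H)^{-1}V}.$$
All derivatives of $F$ are bounded. Integrating by parts $q$ times in a unit direction $E$ gives
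$$|\hat f(\Xi)|\le C_q\,p^*(Y)\left(\frac{1+\|EY_1\|/\sqrt\epsilon}{|\operatorname{Re}\operatorname{tr}\Xi^HE|}\right)^q.$$

We use two directions. The first is proportional to $\Xi$. The second is proportional to $\Xi\Pi$, where $\Pi$ projects onto the orthogonal complement of the columns of $Y_1$. For the second, $EY_1=0$ and the denominator is $\|\Xi\Pi\|\ge\sigma_{n+1}(\Xi)$. Together they give
$$|\hat f(\Xi)|\le C_q\,p^*(Y)(1+\|Y\|)^q\,x(\Xi)^{-q},\qquad x(\Xi)=\max\{\sqrt\epsilon\,\sigma_1(\Xi),\ \sigma_{n+1}(\Xi)\}.$$
For nonzero $\Xi\in h^{-1}\Gamma$, inequality (7) yields
$$x(\Xi)^M\ge\epsilon^{n/2}\sigma_1\cdots\sigma_M\ge\epsilon^{n/2}h^{-M},\qquad\text{so}\quad x(\Xi)\ge c\rho^{(r-a)/D}.\tag{14}$$

The second term of (8) is common to both codebooks and cancels. In the Poisson summation formula for the first term, the zero frequency cancels too. Hence
$$|p_{\mathcal F_+}(Y)-p_{\mathcal F_-}(Y)|\le Ch^{-D}\sum_{\Xi\in h^{-1}\Gamma\setminus\{0\}}|\hat f(\Xi)|.$$
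Bound $D+1$ of the factors $x^{-1}$ by $(\sqrt\epsilon\,\sigma_1)^{-1}$, which makes the sum converge, and bound the others by (14). Integration over $Y$ gives $\|p_{\mathcal F_+}-p_{\mathcal F_-}\|_1\le C_q\rho^{C-q(r-a)/D}$, with $C$ independent of $q$. Since $q$ is arbitrary, the theorem follows. ∎
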